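# On the Maximizers of Model-Agnostic Meta-Reinforcement Learning: Two Actions per State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Model-Agnostic Meta-Learning (MAML) objective for reinforcement learning, which scores an initial policy by its reward after a few stochastic policy gradient steps on a random task. An optimal policy for a single Markov Decision Process (MDP) needs one action per state. We ask how many an optimal *initial* policy needs. For softmax policies with separate parameters at each state and short adaptation, the answer is two, regardless of the batch size and of the numbers of states, actions and tasks. With one exact gradient step, a two-action policy matches the initial reward of any competitor plus 7/9 of its adaptation gain, throughout the step size range of the existing convergence theory. For diverse tasks and smaller steps, with exact or stochastic gradients, *every* maximizer plays either one action or a nearly fair coin between two actions at each state it reaches. The proofs rest on a sharp, dimension-free inequality for cross-covariance matrices. Examples show that the conclusion can fail with large steps or with parameters shared across states.

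## 1 Introduction

Meta-reinforcement learning uses experience from many tasks to speed up learning on a new one. In MAML [1], this experience is stored in an initial policy, which is adapted to the new task by policy gradient steps. The initial policy therefore has two roles: it is the starting point of the adaptation, and it collects the data that drive it.

Fallah, Georgiev, Mokhtari and Ozdaglar [2] analyze the objective that accounts for both roles, in which the adaptation steps use finite batches of trajectories. They propose the SG-MRL method and study its convergence to stationary points. A common motivation for this objective is that it rewards the initial policy for exploring [3, 4]. One might then expect its maximizer to keep every action that is best in a fair share of the tasks.

Stationarity guarantees cannot confirm or refute this, because they do not describe the solution. We ask instead: *among how many actions does an optimal initial policy randomize?* The answer matters beyond meta-training, since an action with zero initial probability is never tried, however long the policy is later adapted.

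**Contributions.** We consider softmax policies in which each state has its own parameters and arbitrary affinely independent action features. Tabular softmax is a special case.

- We show that a linear function plus the Frobenius norm of a cross-covariance matrix is always maximized by a two-point distribution, in every dimension (Theorem 1).
- For every task distribution, we show that a two-action policy retains an explicit fraction of the adaptation gain of every policy, up to a sampling error (Theorem 2). For one adaptation step, this covers all step sizes allowed in [2].
- At each state, we show that a maximizer either tosses a nearly fair coin between two actions or uses only nearly interchangeable actions (Theorem 3). For diverse tasks and small steps, this gives exact sparsity (Corollary 1).
- In the tabular case, under the same conditions, even local maximizers use at most six actions per state (Theorem 4).

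None of the constants depends on the numbers of states, actions or tasks.

**Related work.** The analyses in [2, 5, 6, 7] concern stationary points and gradient estimators, and [8] bounds the optimality gap of stationary points. We know of no earlier bound on the support of a maximizer. Closest in spirit are Lange and Sprekeler [9], who find an abrupt switch between learning and not learning for Bayes-optimal and recurrent agents in a two-armed bandit. Eysenbach and Levine [10] show that a memoryless learner should randomize in proportion to the square root of the task probabilities, so it keeps every option. Expanding MAML in the inner step size is standard [11]. What we need in addition is a bound on the curvature of the remainder that is uniform in the batch size.

Theorem 1 is a matrix version of the inequality of Grüss [12], and the squared Frobenius norm in it is the Hilbert–Schmidt independence criterion [13]. Sharp bounds on the trace of a covariance matrix appear in [14]. Our proof borrows two classical ideas: taking roots of accretive operators [15, 16], and Isbell's extremal functions on a metric space [17]. We prove what we use from both.

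## 2 Problem formulation

A task $i$ is drawn with probability $p_i>0$ from a finite set of MDPs. The tasks share a finite state set, finite action sets $\mathcal A_s$, and the horizon $\{0,\dots,H\}$. Their initial distributions, transitions and rewards $r_i$ may differ. Time is part of the state: the states are partitioned into layers, and $s_h$ lies in layer $h$. For a trajectory $\tau$ and a discount $\gamma\in[0,1]$, let $\mathcal R_i^h(\tau)=\sum_{t=h}^H\gamma^tr_i(s_t,a_t)$. Write $J_i(\pi)$ for the expectation of $\mathcal R_i^0$ under $\pi$, and let $J=\mathbb E_iJ_i$.

**Assumption 1.** All rewards lie in $[0,R]$. We set $\bar R=R\sum_{h=0}^H\gamma^h$.

**Assumption 2.** The parameter is $\theta=(\theta_s)_s$, and $\pi(a|s;\theta)\propto\exp(\phi_s(a)^\top\theta_s)$. For each $s$, the features $\{\phi_s(a)\}_{a\in\mathcal A_s}$ are affinely independent.

Both assumptions hold unless stated otherwise. Let $G$ be the largest distance between two features of one state. Choose $\lambda\in(0,1]$ so that, within each state, every feature is at distance at least $\lambda G$ from every other feature and from the line through any two others. Tabular softmax has $\phi_s(a)=e_a$, $G=\sqrt2$ and $\lambda=\sqrt3/2$.

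It is convenient to work with policies rather than parameters. For any policy $\pi$ and any $w=(w_s)_s$, define
$$\pi^w(a|s)\propto\pi(a|s)\exp(\phi_s(a)^\top w_s).$$
Adding $w$ to $\theta$ replaces $\pi$ by $\pi^w$. Let $\nabla J_i(\pi)$ be the gradient of $w\mapsto J_i(\pi^w)$ at $0$. The unbiased estimate $g_i(\tau;\pi)$ used in [2] has blocks
$$g_i(\tau;\pi)_{s_h}=\mathcal R_i^h(\tau)\Big(\phi_{s_h}(a_h)-\sum_b\pi(b|s_h)\phi_{s_h}(b)\Big),$$
and is zero at unvisited states.

Adaptation starts from $\pi_0=\pi$ and sets $\pi_{t+1}=\pi_t^{\alpha\bar g_t}$. Here $\alpha>0$, and $\bar g_t$ averages $g_i(\tau;\pi_t)$ over $D$ independent trajectories drawn from $\pi_t$. The $\zeta$-step objective of [2] is
$$V_\zeta(\pi)=\mathbb E_i\,V_\zeta^i(\pi),\qquad V^i_\zeta(\pi)=\mathbb E\,[J_i(\pi_\zeta)]. \tag{1}$$
We allow $D=\infty$, meaning $\bar g_t=\nabla J_i(\pi_t)$, which is the original MAML objective [1].

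The function $V_\zeta$ is smooth on the compact set of all policies. By Assumption 2, the softmax policies are exactly those with full support. Hence $\sup_\theta V_\zeta=\max_\pi V_\zeta$, and every limit policy of a maximizing sequence of parameters is a maximizer.

We measure the amount of adaptation by
$$\kappa=\zeta\alpha(H+1)G^2\bar R .$$
The results of [2] assume $\alpha\le1/\eta_H$, where $\eta_H\ge(H+1)G^2R/(1-\gamma)^2$. For $\zeta=1$, that condition implies $\kappa\le1$.

### 2.1 First-order information of the meta-objective

To first order in $\alpha$, we have $V_\zeta\approx J+\zeta\alpha\Gamma$, where $\Gamma(\pi)=\mathbb E_i\|\nabla J_i(\pi)\|^2$. For a state $s$ in layer $h$, let $d_i(s)$ be the probability of visiting it under $\pi$. Let $Q_i(s,a)$ be the expectation of $\mathcal R_i^h$ after playing $a$ at $s$. Block $s$ of $\nabla J_i$ is $d_i(s)\operatorname{Cov}_{a\sim\pi(\cdot|s)}(\phi_s(a),Q_i(s,a))$. Therefore
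$$\Gamma(\pi)=\sum_s\big\|\operatorname{Cov}_{a\sim\pi(\cdot|s)}(\phi_s(a),\psi_s(a))\big\|_F^2,\qquad \psi_s(a)=\big(\sqrt{p_i}\,d_i(s)Q_i(s,a)\big)_i .$$

Now vary only $x=\pi(\cdot|s)$, and write $C(x)$ for the covariance matrix at $s$. The vectors $\psi_s(a)$ do not depend on $x$, and $J$ is affine in $x$. For $s'\ne s$, one of $d_i(s')$ and $Q_i(s',\cdot)$ is constant in $x$ and the other is affine. Thus, for $t\ge0$,
$$J+t\Gamma=t\,\|C(x)\|_F^2+(\text{a convex polynomial in }x). \tag{2}$$

## 3 A sharp inequality for cross-covariances

Let $A$ be a finite set, and let $(\phi_a)_{a\in A}$ and $(\psi_a)_{a\in A}$ be vectors in two Euclidean spaces. For a distribution $x$ on $A$, put
$$\bar\phi(x)=\sum_ax_a\phi_a,\quad \bar\psi(x)=\sum_ax_a\psi_a,\quad C(x)=\sum_ax_a\phi_a\psi_a^\top-\bar\phi(x)\bar\psi(x)^\top.$$
With $\|\cdot\|_*$ the nuclear norm, define $\nu(0)=0$ and
$$\nu(C)=\frac12\Big(\|C\|_*+\frac{\|C\|_F^2}{\|C\|_*}\Big).$$
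Then $\nu(C)\ge\|C\|_F$, with equality when $C$ has rank at most one. This includes $C(x)$ for every two-point distribution $x$.

**Theorem 1.** *For every $\mu\in\mathbb R^A$, the maximum of $\mu^\top x+\nu(C(x))$ over distributions on $A$ is attained at a distribution supported on at most two points. Consequently, the same holds with $\|C(x)\|_F$ in place of $\nu(C(x))$.*

Taking $\mu=0$ gives
$$\|C(x)\|_F\le\tfrac14\max_{a,b}\|\phi_a-\phi_b\|\,\|\psi_a-\psi_b\|.$$

**Remark 1.** The usual argument fixes $\bar\phi(x)$, which makes $C(x)$ affine in $x$, and passes to an extreme point. It yields $\dim\phi+1$ points, which is no reduction at all under Assumption 2. The choice of norm also matters. For $\phi_a=\psi_a=e_a$ and $x$ uniform on $k\ge2$ points, $\nu(C(x))=1/2$ for every $k$, so Theorem 1 is tight. In contrast, $\|C(x)\|_*=1-1/k$ increases with $k$.

The gap between $\nu$ and the Frobenius norm yields a quantitative statement. Let $\mathcal B_x(x')$ be $\|C(x')\|_F^2$ minus its first-order Taylor approximation at $x$.

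**Lemma 1.** *Let $(\phi_a)$ be the features of one state. Let $x$ be a distribution, and let $\Delta$ be the diameter of $\{\psi_a:x_a>0\}$. Unless $x$ is supported on exactly two points with probabilities in $[0.3,0.7]$, there is a distribution $x'$, supported within the support of $x$, such that*
$$\mathcal B_x(x')\ge2^{-33}\lambda^{12}G^2\Delta^2 .$$

Appendices A and B contain the proofs.

## 4 Theoretical results

Throughout this section we assume $\kappa\le1$. The letter $K$ denotes a universal constant whose value may change between occurrences.

**Definition 1.** A *two-action policy* gives positive probability to at most two actions at each state. A *nearly fair coin* is a distribution on exactly two actions with both probabilities in $[0.3,0.7]$.

### 4.1 Value of two-action policies

We first quantify the expansion in Section 2.1.

**Lemma 2.** *Every policy satisfies $|V_\zeta-J-\zeta\alpha\Gamma|\le\epsilon\,\zeta\alpha\Gamma+\xi$, where*
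$$(\epsilon,\xi)=\Big(\frac{\kappa}{8(H+1)},\ \frac{\bar R\kappa^2}{16(H+1)D}\Big)\ \text{ if }\zeta=1,\qquad (\epsilon,\xi)=\Big(\frac{3\kappa}{4(H+1)},\ \frac{\bar R\kappa^2}{2(H+1)\zeta D}\Big)\ \text{ if }\zeta>1 .$$

**Theorem 2.** *For every task distribution, there is a two-action policy $\pi^\circ$ such that, for every policy $\pi$,*
$$V_\zeta(\pi^\circ)\ \ge\ J(\pi)+\frac{1-\epsilon}{1+\epsilon}\big(V_\zeta(\pi)-J(\pi)\big)-2\xi .$$

For $\zeta=1$, the fraction is at least $7/9$ for all step sizes allowed in [2], and it tends to one as $\kappa/(H+1)\to0$. The term $\xi$ vanishes for exact gradients. Both results are proved in Appendix C.

### 4.2 Structure of the maximizers

A bound on values does not determine the support of a maximizer. For that we need the curvature of the remainder. Differentiating (1) directly produces score terms that grow with the batch size. The next result, proved in Appendix D, shows that these terms cancel. It also gives the same factor $d_i(s)^2$ that appears in $\Gamma$, so rarely visited states cause no loss.

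**Proposition 1.** *Fix a task $i$, a state $s$ and a vector $u\in\mathbb R^{\mathcal A_s}$ whose entries sum to zero. Let $\partial_u$ denote the derivative with respect to $\pi(\cdot|s)$ in the direction $u$. At every policy, and for all $\zeta$ and $D\le\infty$,*
$$\Big|\partial_u^2\big(V_\zeta^i-J_i-\zeta\alpha\|\nabla J_i\|^2\big)\Big|\le K\bar R\,\kappa^2\,d_i(s)^2\,\|u\|_1^2 .$$

We can now state the main result.

**Theorem 3.** *Let $\pi$ be any maximizer of $V_\zeta$, and let $s$ be any state. Either $\pi(\cdot|s)$ is a nearly fair coin, or all actions $a,b$ in its support satisfy*
$$\mathbb E_i\big[d_i(s)^2\,(Q_i(s,a)-Q_i(s,b))^2\big]\le K\lambda^{-12}(H+1)\,\kappa\,\bar R^2\;\mathbb E_i\big[d_i(s)^2\big]. \tag{3}$$

Some alternative like (3) is necessary, because if all actions have the same effect then every policy is optimal. The following condition excludes it.

**Assumption 3.** There is $\omega>0$ such that, for all policies, all states $s$ and all actions $a\ne b$, the left side of (3) is at least $\omega^2\bar R^2\,\mathbb E_i[d_i(s)^2]$.

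It suffices that, for $s$ in layer $h$, the difference $\gamma^h(r_i(s,a)-r_i(s,b))$ has variance at least $\omega^2\bar R^2$ across tasks, conditionally on the dynamics and on the rewards of later layers. Call $s$ *reached* if $d_i(s)>0$ for some $i$.

**Corollary 1.** *There is a universal $c>0$ such that the following holds. Under Assumption 3, if $\kappa\le c\lambda^{12}\omega^2/(H+1)$, then every maximizer of $V_\zeta$ is deterministic or a nearly fair coin at every state it reaches. This holds for every batch size $D\le\infty$.*

Gradient methods need not find global maximizers, so we also give a local statement.

**Theorem 4.** *There is a universal $c>0$ such that the following holds. For tabular softmax under Assumption 3, if $\kappa\le c\,\omega^2/(H+1)$, then every local maximizer of $V_\zeta$ uses at most six actions at each state it reaches. If every state has at least seven actions, the Hessian of $V_\zeta$ in $\theta$ has a positive eigenvalue at every stationary point.*

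These three results are proved in Appendix E.

## 5 Examples

All examples have $H=0$ and $R=1$.

**Independent arms.** Consider tabular softmax on $k\ge3$ arms, where a task assigns independent fair $0/1$ rewards to the arms. Then $J\equiv1/2$, Assumption 3 holds with $\omega^2=1/2$, and
$$\Gamma(x)=\tfrac14\Big(\sum_ax_a^2-2\sum_ax_a^3+\big(\sum_ax_a^2\big)^2\Big).$$
The uniform policy is stationary by symmetry and has $\Gamma=(k-1)/(4k^2)$. A fair coin has $\Gamma=1/16$, and a deterministic policy has value exactly $1/2$.

By Corollary 1 and Lemma 2, for $\kappa$ below a universal constant, every maximizer keeps exactly two of the $k$ arms. On a quarter of the tasks both arms pay zero, and no amount of adaptation helps. Yet a paying arm exists with probability $1-2^{-k}$.

At the uniform policy, $\partial_u^2\Gamma=\frac12(1-4/k)\|u\|_2^2$. For $k=3$ and small $\kappa$, Proposition 1 then shows that the uniform policy is a local maximizer. So "six" in Theorem 4 cannot be replaced by "two".

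**Large steps.** Take tabular softmax on three arms and three equally likely tasks, where task $i$ pays one on arm $i$ only. Let $\zeta=1$, $D=\infty$ and $\alpha=2$, so that $\kappa=4$. Write $f$ for the logistic function. A policy with probabilities $y$ and $1-y$ on two arms has
$$3V_1=f(z+l)+f(z-l)=1+\frac{\sinh z}{\cosh z+\cosh l},\qquad z=4y(1-y),\quad l=\log\frac y{1-y}.$$
This is at most $2f(1)<1.47$. The uniform policy has $3V_1=3e^{2/3}/(e^{2/3}+2)>1.48$. Hence exact sparsity requires some bound on $\kappa$.

**Shared parameters.** Keep these three tasks and use four equally likely states. One offers all three actions, and the others offer one pair each. Give action $a$ the feature $e_a$ in a parameter space common to all states, which violates Assumption 2.

Then $J\equiv1/3$, and $48\,\Gamma$ is the squared Frobenius norm of the Laplacian of a triangle with edge weights $\sum_s\pi(a|s)\pi(b|s)$. This norm increases with each weight. The uniform policy has all weights equal to $13/36$, giving $169/72$. A two-action policy has weights at most $(1/2,1/4,1/4)$ in some order, giving at most $17/8$. So the uniform policy beats every two-action policy for all small $\alpha$.

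## 6 Conclusion and future work

For softmax policies with separate parameters at each state, short adaptation to diverse tasks makes the optimal initial policy a choice between at most two actions per state. This holds for both the exact and the finite-batch objective. Accounting for the sampling of adaptation data does not, in this regime, make the optimum explore more actions.

The threshold on $\kappa$ in Corollary 1 is far below the range covered by Theorem 2, and we have not optimized its constants. We do not know the sharp threshold, or the sharp constant in Theorem 4. It also remains open how the support grows with $\kappa$ and with the number of states that share parameters.

## A Proof of Theorem 1

Add a constant to $\mu$ so that the maximum over distributions on at most two points is zero. Point masses give $\mu_a=-\rho_a^2$ with $\rho_a\ge0$. Two-point distributions give, for all $t\in(0,1)$,
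$$t(1-t)\|\phi_a-\phi_b\|\,\|\psi_a-\psi_b\|\le t\rho_a^2+(1-t)\rho_b^2 .$$
Dividing by $t(1-t)$ and taking the infimum over $t$, we obtain
$$\|\phi_a-\phi_b\|\,\|\psi_a-\psi_b\|\le(\rho_a+\rho_b)^2. \tag{4}$$

Let $x$ maximize $\mu^\top x+\nu(C(x))$ over all distributions, and put $C=C(x)$. We must show that $\nu(C)\le\sum_ax_a\rho_a^2$. We may assume that $C\ne0$, that $A$ is the support of $x$, and that $\bar\phi(x)=0$ and $\bar\psi(x)=0$.

**Step 1: Second-order optimality.** Write $C=\sum_{j=1}^r\sigma_je_jf_j^\top$ for a singular value decomposition with all $\sigma_j>0$. Set
$$Z=\frac C{\|C\|_*},\qquad \beta=\frac{1-\|Z\|_F^2}2\ge0,\qquad W=\beta\sum_je_jf_j^\top+Z .$$
Then $\langle W,C\rangle=\nu(C)$. For any $C'\ne0$, the AM–GM inequality gives
$$\langle W,C'\rangle\le\beta\|C'\|_*+\|Z\|_F\|C'\|_F\le\Big(\beta+\frac{\|Z\|_F^2}2\Big)\|C'\|_*+\frac{\|C'\|_F^2}{2\|C'\|_*}=\nu(C').$$
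Hence $x$ also maximizes the quadratic function $x'\mapsto\mu^\top x'+\langle W,C(x')\rangle$. Since $x$ has full support, second-order optimality gives
$$\bar\phi(u)^\top W\bar\psi(u)\ge0 \tag{5}$$
for all $u$ with zero sum. Adding a multiple of $x$ to $u$ changes neither $\bar\phi(u)$ nor $\bar\psi(u)$. So (5) holds for all $u\in\mathbb R^A$.

Let $\hat\phi_a=(e_j^\top\phi_a)_{j\le r}$ and $\hat\psi_a=(f_j^\top\psi_a)_{j\le r}$. Let $X$ and $Y$ be the matrices with rows $\sqrt{x_a}\hat\phi_a^\top$ and $\sqrt{x_a}\hat\psi_a^\top$. Then $Y^\top X=\operatorname{diag}(\sigma_j)$. Therefore
$$T:=XY^\top=\sum_j\sigma_jP_j,$$
where $P_j=X_jY_j^\top/\sigma_j$ is built from the $j$-th columns. These matrices satisfy $P_j^2=P_j$, $\operatorname{tr}P_j=1$, and $P_jP_l=0$ for $j\ne l$.

Call a real matrix $M$ *accretive* if $v^\top Mv\ge0$ for all $v$. Substituting $u_a=\sqrt{x_a}v_a$ in (5) shows that
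$$M:=T^2+2cT\ \text{ is accretive},\qquad c=\beta\|C\|_*/2\ge0 .$$

**Step 2: The matrix $T$ is accretive.** The identity $\sqrt z=\frac1\pi\int_0^\infty\frac z{z+t}\,t^{-1/2}dt$, applied at $z+c^2$ and at $c^2$, gives
$$\sqrt{z+c^2}-c=\frac1\pi\int_{c^2}^\infty\frac z{z+t}\,\frac{\sqrt{t-c^2}}t\,dt\qquad(z\ge0).$$
We have $M=\sum_jz_jP_j$ with $z_j=\sigma_j^2+2c\sigma_j$, and $\sqrt{z_j+c^2}-c=\sigma_j$. Hence
$$T=\frac1\pi\int_{c^2}^\infty M(M+tI)^{-1}\,\frac{\sqrt{t-c^2}}t\,dt .$$
Each $M(M+tI)^{-1}$ is accretive. Indeed, for $v=(M+tI)w$, its quadratic form equals $\|Mw\|^2+t\,w^\top Mw\ge0$.

Thus $B=(T+T^\top)/2$ is positive semidefinite. Moreover,
$$\operatorname{tr}B=\|C\|_*,\qquad \|B\|_F^2=\operatorname{tr}T^2+\|T-B\|_F^2\ge\sum_j\sigma_j^2=\|C\|_F^2. \tag{6}$$

**Step 3: A metric on $A$.** The kernel $k_{ab}=B_{ab}/\sqrt{x_ax_b}=(\hat\phi_a^\top\hat\psi_b+\hat\phi_b^\top\hat\psi_a)/2$ is positive semidefinite, and $\sum_bx_bk_{ab}=0$. Therefore
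$$\delta_{ab}:=\sqrt{k_{aa}+k_{bb}-2k_{ab}}=\sqrt{(\hat\phi_a-\hat\phi_b)^\top(\hat\psi_a-\hat\psi_b)}$$
satisfies the triangle inequality. By (4) and Cauchy–Schwarz, $\delta_{ab}\le\rho_a+\rho_b$.

Choose $\ell\ge0$ to minimize $S=\sum_ax_a\ell_a^2$ subject to $\ell_a+\ell_b\ge\delta_{ab}$ for all $a,b$. Then $S\le\sum_ax_a\rho_a^2$. We also have $\ell_a\le\ell_b+\delta_{ab}$. Otherwise we could lower $\ell_a$ to $\ell_b+\delta_{ab}$, and the triangle inequality would preserve all constraints.

Thus $|\ell_a-\ell_b|\le\delta_{ab}\le\ell_a+\ell_b$. Equivalently,
$$\big|k_{ab}+m_a+m_b\big|=\tfrac12\big|\ell_a^2+\ell_b^2-\delta_{ab}^2\big|\le\ell_a\ell_b,\qquad m_a:=\tfrac12(\ell_a^2-k_{aa}).$$
Square this and average over independent $a,b\sim x$. The cross terms vanish because $k$ has zero row means. By Jensen's inequality,
$$S^2\ge\|B\|_F^2+\mathbb E(m_a+m_b)^2\ge\|B\|_F^2+(S-\operatorname{tr}B)^2 .$$
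Together with (6), this gives $2S\|C\|_*\ge\|C\|_*^2+\|C\|_F^2$. Hence $\nu(C)\le S\le\sum_ax_a\rho_a^2$. ∎

## B Proof of Lemma 1

The case $\Delta=0$ is trivial. Otherwise, rescale so that $G=\Delta=1$, and let $A$ be the support of $x$. Put $\varepsilon=\max_{x'}\mathcal B_x(x')\ge0$, where $x'$ ranges over distributions on $A$.

**Two points.** Write $x=(\frac12+y,\frac12-y)$ with $y>0.2$. Then $\|C(x)\|_F^2=L^2(\frac14-y^2)^2$, where $L\ge\lambda$ is the distance between the two features. Hence
$$\mathcal B_x(x')=L^2(y'-y)^2\big[(y+y')^2+2y^2-\tfrac12\big].$$
Take $y'=1/2$ if $y\le0.45$, and $y'=0$ otherwise. In both cases $\varepsilon\ge10^{-4}\lambda^2$.

**At least three points.** Center $\phi$ and $\psi$ at $x$, so that $\|\phi_a\|,\|\psi_a\|\le1$ on $A$. Put $C=C(x)$, $C'=C(x')$ and $v_a=\phi_a^\top C\psi_a$. Then $v^\top x=\|C\|_F^2$, and direct expansion gives
$$\mathcal B_x(x')=\|C'\|_F^2+\|C\|_F^2-2v^\top x'=\|C'-C\|_F^2-2\,\bar\phi(x')^\top C\,\bar\psi(x'). \tag{7}$$
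Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $C$. We may assume $\varepsilon\le\lambda^2/32$.

*The first singular value is large.* Let $x'$ be uniform on a pair with $\|\psi_a-\psi_b\|=1$. Then $\|C'\|_F\ge\lambda/4$. Since $|v_a|\le\sigma_1$, equation (7) gives $\varepsilon\ge\lambda^2/16-2\sigma_1$. So $\sigma_1\ge\lambda^2/64$.

*The second singular value is small.* Write $\nu=\nu(C)>0$ and apply Theorem 1 with $\mu=-v/\nu$. It gives a distribution $x'$ with
$$\nu\|C'\|_F-v^\top x'\ge\nu^2-\|C\|_F^2.$$
Use $\|C'\|_F^2\ge2\nu\|C'\|_F-\nu^2$ in (7). Since $\|C\|_F^2\le\sigma_1\|C\|_*$, we obtain
$$\varepsilon\ge\nu^2-\|C\|_F^2=\frac14\Big(\|C\|_*-\frac{\|C\|_F^2}{\|C\|_*}\Big)^2\ge\frac{\sigma_2^2}4 .$$

*Three features are nearly collinear.* Let $e$ be a top left singular vector of $C$. The numbers $t_a=e^\top\phi_a$ have mean zero under $x$. Since $|A|\ge3$, there are distinct $a,b,c$ with $t_at_b\le0$ and $t_at_c\le0$.

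Choose $x'$ on $\{a,b\}$ with $e^\top\bar\phi(x')=0$. Then $|\bar\phi(x')^\top C\bar\psi(x')|\le\sigma_2$, so (7) gives
$$\|C'-C\|_F^2\le\varepsilon+2\sigma_2\le5\sqrt\varepsilon=:\eta^2 .$$
The range of $C'$ lies in the span of $\phi_a-\phi_b$. Applying $C'-C$ to the right singular vector paired with $e$ shows that the sine of the angle between this span and $e$ is at most $\eta/\sigma_1$. The same holds for $\phi_a-\phi_c$.

The sine of the angle between the two spans is therefore at most $2\eta/\sigma_1$. By the definition of $\lambda$, it is at least $\lambda$. Hence $5\sqrt\varepsilon\ge\lambda^2\sigma_1^2/4\ge2^{-14}\lambda^6$, which proves the lemma. ∎

## C Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Fix a task and a policy $\pi$, and let $F(w)=J_i(\pi^w)$. For a unit vector $v$ and a trajectory $\tau$, let $U$ be the derivative of the log-probability of $\tau$ along $v$. Let $I=\sum_h\operatorname{Var}_{a\sim\pi^w(\cdot|s_h)}(v_{s_h}^\top\phi_{s_h}(a))$. Then
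$$v^\top\nabla^2F\,v=\mathbb E[\mathcal R_i^0U^2]-\mathbb E[\mathcal R_i^0I],\qquad \mathbb EU^2=\mathbb EI\le\frac{G^2}4 .$$
The last bound uses that no state is visited twice. Both terms of the difference lie in $[0,L]$ with $L=\bar RG^2/4$, so $\nabla F$ is $L$-Lipschitz. Since the blocks of $g_i$ are orthogonal,
$$\mathbb E\|g_i\|^2\le\Sigma:=(H+1)G^2\bar R^2/2 .$$

For $\zeta=1$, Taylor's formula gives
$$\big|V_1^i-F(0)-\alpha\|\nabla F(0)\|^2\big|\le\frac{L\alpha^2}2\Big(\|\nabla F(0)\|^2+\frac\Sigma D\Big).$$
Averaging over tasks gives the stated constants.

For general $\zeta$, write $\pi_t=\pi^{w_t}$. Then $w_t$ equals $\alpha\sum_{j<t}\nabla F(w_j)$ plus a martingale whose $L^2$ norm is at most $z=\alpha\sqrt{\zeta\Sigma/D}$. Let $y=\zeta\alpha\|\nabla F(0)\|$ and $m=\max_{t\le\zeta}(\mathbb E\|w_t\|^2)^{1/2}$. Since $\zeta\alpha L\le1/4$, we have $m\le y+m/4+z$, so $m\le\frac43(y+z)$. Therefore
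$$\big|V_\zeta^i-F(0)-\zeta\alpha\|\nabla F(0)\|^2\big|\le L\big(ym+\tfrac12m^2\big)\le L\big(\tfrac{20}9y^2+\tfrac{28}9yz+\tfrac89z^2\big)\le L(3y^2+4z^2).$$
Averaging over tasks completes the proof. ∎

**Proof of Theorem 2.** Put $t=(1-\epsilon)\zeta\alpha$, and take a maximizer of $J+t\Gamma$. Consider one state, with current distribution $x$. In (2), bound the convex polynomial from below by its tangent at $x$, and use
$$\|C(x')\|_F^2\ge2\|C(x)\|_F\|C(x')\|_F-\|C(x)\|_F^2 .$$
This gives a lower bound on the objective that is exact at $x$. The bound is an affine function plus a nonnegative multiple of $\|C(x')\|_F$. By Theorem 1, or trivially if the multiple is zero, it has a maximizer on at most two actions. Replacing $x$ by that maximizer preserves optimality.

Doing this at every state gives a two-action maximizer $\pi^\circ$ of $J+t\Gamma$. By Lemma 2, for every $\pi$,
$$V_\zeta(\pi^\circ)\ge J(\pi^\circ)+t\Gamma(\pi^\circ)-\xi\ge J(\pi)+t\Gamma(\pi)-\xi\ge J(\pi)+\frac{1-\epsilon}{1+\epsilon}\big(V_\zeta(\pi)-J(\pi)-\xi\big)-\xi .\qquad∎$$

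## D Proof of Proposition 1

We drop the task index and first assume $D<\infty$. Rescale the rewards and features, absorbing the factors into $\alpha$, so that $\bar R=G=1$. Translate the features so that their norms are at most one. Put $n=H+1$, so that $\kappa=\zeta\alpha n$. The idea is to process a batch one trajectory at a time while holding the sampling policy fixed.

**Coordinates and norms.** Fix $\pi$ and $s$, and let $d$ be the probability that $\pi$ visits $s$. Let $(x,w)$ denote the policy equal to $x$ at $s$ and to $\pi^w$ elsewhere. We measure changes in $x$ by $\|\cdot\|_1$, and changes in $w$ by $\|w\|=n\max_{s'\ne s}\|w_{s'}\|_2$.

A point $y=(x,w,x',w')$ consists of a *sampling* policy $(x,w)$ and a *running* policy $(x',w')$. An $x$-direction changes only $(x,x')$, and a $w$-direction changes only $(w,w')$. Its norm is the larger of the norms of its two components. Define
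$$\delta(y)=\min\big\{1,\ d\,e^{\max(\|w\|,\|w'\|)}\big\}.$$
The sampling policy visits $s$ with probability at most $\delta(y)$.

Consider derivatives of order $0,\dots,k$ along unit $x$- and $w$-directions, and let $j$ count the $x$-directions used.

- For a function $U$, let $|U|_k$ be the least $B$ such that all these derivatives are bounded everywhere by $B\delta^{\min(j,2)}$.
- For a family $F=(F_\tau)$ indexed by trajectories, define $\|F\|_k$ in the same way, except that the required bound is $B\delta^{\min(j,1)}$ when $\tau$ visits $s$.

A constant family satisfies $\|U\|_k\le|U|_k$.

**Trajectory probabilities.** Let $q_\tau(y)$ be the probability of $\tau$ under the sampling policy. If $\tau$ misses $s$, then $q_\tau$ does not depend on $x$. If $\tau$ plays $a$ at $s$, then $q_\tau=x_a\tilde q_\tau(w)$.

In either case, the factor depending on $w$ is a constant times a product of at most $n$ softmax probabilities. The logarithm of each has derivatives of order $m\in\{1,\dots,4\}$ bounded by $Kn^{-m}$. So the derivatives of the factor, up to order four, are bounded by $K$ times the factor itself. Hence every derivative $\partial$ of order at most four satisfies
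$$\sum_{\tau\text{ misses }s}|\partial q_\tau|\le K,\qquad\sum_{\tau\text{ visits }s}|\partial q_\tau|\le K\delta. \tag{8}$$
The first sum vanishes if $j\ge1$, and the second vanishes if $j\ge2$.

**One trajectory.** Let $\Phi_\tau^t$ keep the sampling policy fixed and tilt the running policy by $(t/n)\,g(\tau;(x,w))$. This is the flow of a vector field $X_\tau$, with three properties:

- It acts separately on $(x,x')$ and on $(w,w')$. On $(x,x')$ it is the identity if $\tau$ misses $s$.
- For $0\le t\le1$, the derivatives of order at most four of $X_\tau$ and of $\Phi_\tau^t-\mathrm{id}$ are bounded by $K$ and $Kt$, respectively. On $w'$, this is the bound on softmax derivatives above. On $x'$, the map is $x'_a\mapsto x'_ae^{\phi_s(a)^\top z}/\sum_bx'_be^{\phi_s(b)^\top z}$, where $z$ is affine in $x$ and $\|z\|_2\le t$.
- It satisfies $\delta(\Phi_\tau^ty)\le e^t\delta(y)$.

For $t\le1$ and orders up to four, it follows that
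$$\|(X_\tau F_\tau)\|_k\le K\|F\|_{k+1},\qquad\|(F_\tau\circ\Phi_\tau^t)\|_k\le K\|F\|_k,\qquad\Big|\sum_\tau q_\tau F_\tau\Big|_k\le K\|F\|_k. \tag{9}$$

For the first two bounds, expand by the product and chain rules. If $\tau$ misses $s$, all $j$ of the $x$-directions fall on $F_\tau$. If $\tau$ visits $s$ and $j\ge1$, each term differentiates $F_\tau$ in at least one $x$-direction.

For the third bound, a term with $\tau$ missing $s$ puts all $x$-directions on $F_\tau$. A term with $\tau$ visiting $s$ puts at most one on $q_\tau$. Summing the latter terms gives one factor $\delta$ from (8) and, if $j\ge2$, a second factor from $F_\tau$.

Set $b=\alpha n/D\le1$, and define
$$MU=\sum_\tau q_\tau\,U\circ\Phi_\tau^b,\qquad NU=\sum_\tau q_\tau X_\tau U .$$
Taylor's formula along the flow, together with (9), gives
$$|MU-U|_k\le Kb|U|_{k+1}\ \ (k\le2),\qquad|NU|_3\le K|U|_4,\qquad|MU-U-bNU|_2\le Kb^2|U|_4. \tag{10}$$

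**Stability.** We claim that
$$|MU|_2\le(1+Kb)|U|_2. \tag{11}$$
For derivatives of order at most one, this follows from (10). Consider a second derivative along directions $u$ and $v$.

First take the terms that differentiate $q_\tau$. Since $\sum_\tau q_\tau=1$, we may replace $U\circ\Phi_\tau^b$ in them by $U\circ\Phi_\tau^b-U$. By (9), this family has $\|\cdot\|_1$-norm at most $Kb|U|_2$. The count used for the third bound in (9) shows that these terms contribute at most $Kb|U|_2\delta^j$.

With $\Phi=\Phi^b_\tau$, the remaining terms are
$$\sum_\tau q_\tau\Big(\mathrm d^2U[\mathrm d\Phi\,u,\mathrm d\Phi\,v]+\mathrm dU[\mathrm d^2\Phi[u,v]]\Big).$$
The first part is at most $(1+Kb)|U|_2\delta^j$. The second part is at most $Kb|U|_2$ if $j=0$, and it vanishes if $j=1$. If $j=2$, its integrand is at most $Kb|U|_2\delta$ and vanishes unless $\tau$ visits $s$, an event of probability at most $\delta$. This proves (11).

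**Batches and steps.** For a function $f(x,w)$ of one policy, define $|f|_k$ as before, using the weight $\delta(x,w,x,w)$. Let $f^\uparrow(y)=f(x',w')$ and $U^\downarrow(x,w)=U(x,w,x,w)$. Neither operation increases the norms.

The transition operator of one adaptation step is $Pf=(M^Df^\uparrow)^\downarrow$, and $V_\zeta=P^\zeta J$. Put $\eta=Db=\kappa/\zeta$. By (11), the operators $M^l$ for $l\le D$ and $P^t$ for $t\le\zeta$ have $|\cdot|_2$-norm at most $K$. Telescoping (10) gives $|M^lU-U|_2\le K\eta|U|_3$. Next,
$$M^DU-U-\eta NU=\sum_{l<D}M^l(MU-U-bNU)+b\sum_{l<D}(M^l-I)NU .$$
It follows that
$$|Pf-f|_2\le K\eta|f|_3,\qquad\big|Pf-f-\eta(Nf^\uparrow)^\downarrow\big|_2\le K\eta^2|f|_4 .$$

Applying (9) with $F_\tau=\mathcal R^0(\tau)$ gives $|J|_4\le K$. The function $\Xi=(NJ^\uparrow)^\downarrow$ equals $\|\nabla J\|^2/n$, and $|\Xi|_3\le K$ by (10). Finally,
$$V_\zeta-J-\zeta\alpha\|\nabla J\|^2=\sum_{t<\zeta}P^t(PJ-J-\eta\Xi)+\eta\sum_{t<\zeta}(P^t-I)\Xi .$$
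The right side has $|\cdot|_2$-norm at most $K(\zeta\eta^2+\zeta^2\eta^2)\le K\kappa^2$. Evaluating two $x$-derivatives at $w=0$, where $\delta=d$, proves the claim for finite $D$.

As $D\to\infty$, the objectives converge to the exact-gradient objective, by the law of large numbers and uniform continuity. The bound on second differences along segments passes to the limit. The limit is smooth, so the same derivative bound holds for $D=\infty$. ∎

## E Proofs of Theorem 3, Corollary 1 and Theorem 4

Write $m_s=\mathbb E_i[d_i(s)^2]$. The left side of (3) equals $\|\psi_s(a)-\psi_s(b)\|^2$.

**Proof of Theorem 3.** Let $x=\pi(\cdot|s)$, and let $x'$ be supported within the support of $x$. Let $f(t)$ be the value of $V_\zeta$ when $x$ is replaced by $x+t(x'-x)$. This is defined for $t\in[0,1]$ and for small negative $t$. Optimality gives $f'(0)=0$ and $f(1)\le f(0)$.

The convex part of (2) lies above its tangent, and $\|x'-x\|_1\le2$. Hence Proposition 1 gives
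$$0\ge f(1)-f(0)-f'(0)\ge\zeta\alpha\,\mathcal B_x(x')-K\bar R\kappa^2m_s .$$
If $x$ is not a nearly fair coin, choose $x'$ from Lemma 1. Since $\zeta\alpha G^2=\kappa/((H+1)\bar R)$, we obtain
$$\Delta^2\le K\lambda^{-12}(H+1)\kappa\bar R^2m_s,$$
which is (3). ∎

**Proof of Corollary 1.** At a reached state, $m_s>0$. For small enough $c$, Assumption 3 contradicts (3) for every pair $a\ne b$. So the support is a single action unless $\pi(\cdot|s)$ is a nearly fair coin. ∎

**Proof of Theorem 4.** Suppose $x=\pi(\cdot|s)$ has at least seven actions in its support, at a reached state $s$. Let $a$ and $b$ be the two least likely of them, with $x_a=y$ and $x_b=y+t$, where $t\ge0$. Then
$$7y+6t\le1,\qquad\|x\|_2^2\ge y^2+(y+t)(1-y).$$

Center $\psi=\psi_s$ at $x$, and put $u=e_a-e_b$, $v=\psi_a-\psi_b$ and $z=\psi_a+\psi_b$. For tabular features,
$$\|C(x+\tau u)\|_F^2=\sum_c(x_c+\tau u_c)^2\|\psi_c-\tau v\|^2\qquad(\tau\in\mathbb R).$$
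The coefficient of $\tau^2$ is
$$\tfrac12\|z\|^2+2t\,z^\top v+\big(\tfrac12-2(2y+t)+\|x\|_2^2\big)\|v\|^2\ \ge\ \big(\tfrac12-3y-t(1+2t+y)\big)\|v\|^2,$$
where we minimized over $z$. Since $2t+y\le\frac13$ and $3y+\frac43t\le\frac37(7y+6t)\le\frac37$, the coefficient is at least $\|v\|^2/14$.

By (2), Proposition 1 and Assumption 3,
$$\partial_u^2V_\zeta\ge\bar R\,\kappa\,m_s\Big(\frac{\omega^2}{14(H+1)}-K\kappa\Big).$$
This is positive when $c$ is small enough. Both $u$ and $-u$ are feasible directions, so $\pi$ is not a local maximizer.

For the last claim, note that a finite $\theta$ gives a policy with full support, and that the map $\theta\mapsto\pi$ has a surjective derivative. At a stationary $\theta$, the first derivative of $V_\zeta$ in $\pi$ therefore vanishes. The Hessian in $\theta$ is then the pullback of the Hessian in $\pi$, which is positive along $u$. ∎
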